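# The Sharp Restricted Diagonal Threshold for Finding Sparse Zeros of Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dupé and Anthoine proved that a generalized Subspace Pursuit approximates $k$-sparse zeros of a nonlinear operator on a Hilbert space when its Restricted Diagonal constant $\alpha_{3k}$ is at most about $0.1397$. We determine how far this condition can be relaxed. For every order $m=tk\ge 2k$, the threshold is
$$\alpha^\star=\sqrt{\frac{4(t-1)}{4t-3}},$$
which is $2/\sqrt5\approx0.894$ at order $2k$ and $2\sqrt2/3\approx0.943$ at order $3k$. At any fixed distance $\varepsilon$ below it, a deterministic algorithm halves the error with $O(k)$ evaluations of the operator, and its stability constant has the optimal order $1/\varepsilon$. At any fixed distance above it, every algorithm needs $e^{\Omega(k)}$ evaluations, although the sparse zero is still unique. We also give a simple thresholding iteration that converges for $\alpha_{3k}<\cos(\pi/8)\approx0.924$.

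**Keywords:** Sparse zeros; greedy algorithm; Restricted Diagonal Property; Hilbert space; oracle complexity.

## 1 Introduction

### 1.1 Motivations

Many sparse estimation problems ask for a vector with few nonzero entries at which an operator $\mathbf T$ nearly vanishes. When $\mathbf T$ is not the gradient of a convex function, there is no evident objective to decrease or to relax. Dupé and Anthoine (2017) introduced the *Restricted Diagonal Property* (RDP) for this situation. It requires the increments of $\mathbf T$ on each coordinate subspace of dimension $m$ to be within $\alpha_m$ of a diagonal operator. That operator is unknown, may have entries of both signs and of arbitrarily large size, and may change with the subspace.

A $k$-sparse zero is unique as soon as $\alpha_{2k}<1$, but their guarantees for finding it need much smaller constants at higher orders. This leaves three questions. 1) Up to which constant can the zero be found efficiently? 2) Is the order $2k$ enough? 3) How does stability deteriorate near the limit? We answer all three.

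### 1.2 State-of-the-art

The closest result is Theorem 11 of Dupé and Anthoine (2017). Suppose that $\rho\mathbf T$ has the RDP for some $\rho>0$, with $\alpha_{3k}$ at most the real root of $x^3+x^2+7x-1$. Then their Generalized Subspace Pursuit (GSP) satisfies, for every $k$-sparse $x^\star$,
$$\|x^n-x^\star\|\le 2^{-n}\|x^0-x^\star\|+12\rho\|\mathbf T(x^\star)_{|2k}\|.\tag{1}$$
The root is about $0.1397$, and their proof gives a slower rate up to about $0.2068$. Their Theorem 12 treats a generalized CoSaMP for $\alpha_{4k}\le 2/\sqrt3-1$. We know of no better constants for general RDP operators.

More is known when the diagonal is the identity. Sparse minimization under restricted convexity and smoothness is studied by Bahmani et al. (2013), Liu and Barber (2018), and Axiotis and Sviridenko (2022). Lin et al. (2026) give a conditional hardness result in terms of the restricted condition number. For nonlinear maps, Chen and Maleki (2026) analyze hard thresholding under an approximate invertibility condition with constant below $1/2$.

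For least squares, guarantees use the constants $\delta_m$ of the Restricted Isometry Property (RIP). Zhao and Luo (2020) obtain $\delta_{3k}<0.618$ for hard thresholding and $\delta_{4k}<0.5102$ for CoSaMP. For $t\ge4/3$, the sharp condition for $\ell_1$ minimization is $\delta_{tk}<\sqrt{1-1/t}$ (Cai and Zhang, 2014), and the same holds for the LASSO (Zhang, 2026). Section 3.3 relates the two kinds of constants.

| Result | Operators | $m=2k$ | $m=3k$ | $m=4k$ |
|---|---|---|---|---|
| Dupé and Anthoine | RDP | none | 0.1397 | 0.1547 |
| Cai and Zhang | least squares, RIP | 0.7071 | 0.8165 | 0.8660 |
| Theorem 6 | RDP | none | 0.9239 | 0.9530 |
| **Theorems 5 and 7 (sharp)** | RDP | **0.8944** | **0.9428** | **0.9608** |

Several of our tools have known antecedents.

- Matching averages on a bounded number of cells, and enumerating over those cells, comes from weak regularity (Frieze and Kannan, 1999).
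- Our rounding step is that of the fractional knapsack (Dantzig, 1957). Representing a dense vector through sparse ones is also central to Cai and Zhang (2014).
- Our second algorithm keeps a dense auxiliary vector, as in Mohamed et al. (2024), and shrinks in proportion to the threshold, as in Liu and Barber (2018).
- Hiding a random set from an oracle is a standard method (Feige et al., 2011). Path metrics on unions of orthants appear in Billera et al. (2001).

### 1.3 Problem Formulation

We use the following notation.

- $k\ge1$ and $m\ge2k$ are integers, $t=m/k$, and $\alpha^\star=\big(1+\frac1{4(t-1)}\big)^{-1/2}$.
- $\mathcal H$ is a real separable Hilbert space of dimension at least $2m-k$, possibly infinite, with orthonormal basis $(e_i)$.
- $\operatorname{supp}(x,y)$ is the union of the supports of $x$ and $y$, and $\|x\|_0=|\operatorname{supp}(x)|$.
- $x_{|\mathcal R}$ keeps the entries indexed by $\mathcal R$, and $x_{|k}$ keeps the $k$ entries of largest magnitude. Ties are broken by index.
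- $\mathbf 1_{\mathcal R}=\sum_{i\in\mathcal R}e_i$, $\|x\|_1=\sum_i|x_i|$, and $a_+=\max(a,0)$.

Given $\mathbf T:\mathcal H\to\mathcal H$, the problem is
$$\text{find } x \text{ such that } \mathbf T(x)=0 \text{ and } \|x\|_0\le k.\tag{P}$$
As in (1), we seek bounds that hold for every $k$-sparse $x^\star$, whether or not (P) has a solution. The operator is accessed only through evaluations. We use exact real arithmetic and assume, as GSP does, that the largest entries of $\mathbf T(x)$ can be extracted.

### 1.4 Paper Organization

Section 2 describes two algorithms, and Section 3 recalls the RDP. The guarantees and the lower bound are stated in Section 4. They are proved in Section 5, except for the analysis of the second algorithm, which is in Appendix A. Section 6 gives an example.

## 2 Two Greedy Algorithms

### 2.1 Algorithms

Both algorithms receive an upper bound $\alpha\in(0,1)$ on the RDP constant and use an integer $M$ specified below. They probe the diagonal through the numbers
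$$c_i=(\mathbf T(e_i)-\mathbf T(0))_i .$$
For an $m$-sparse $x$, let $\Omega(x)$ consist of $\operatorname{supp}(x)$ and the indices of the $(M^2+1)k$ largest magnitudes of $\mathbf T(x)$ outside $\operatorname{supp}(x)$. If fewer indices exist, take them all. Thus $|\Omega(x)|\le N:=m+(M^2+1)k$. For $b\ge0$, set
$$G(x)=\sum_{i\in\Omega(x)}\frac{\mathbf T(x)_i}{c_i}e_i,\qquad F_b(x)=\sum_{i\in\Omega(x)}\psi\Big(\frac b{|c_i|}\Big)G(x)_ie_i,\qquad \psi(s)=\frac1{\max(s,1-\alpha s)},$$
and $\mu(x)=\min_{i\in\Omega(x)}|c_i|$.

The first algorithm exploits the fact that the RDP compares $x$ with $x^\star$ whenever $x$ has at most $m-k$ indices *outside* the unknown support. Correct indices cost nothing. To benefit from this, it groups the coordinates into a bounded number of cells and tries all their unions. Its parameters are
$$\varepsilon=\alpha^\star-\alpha>0,\qquad M=\lceil64/\varepsilon\rceil,\qquad K=\frac6{1-\alpha},\qquad L=\lceil16K^4M\rceil.$$
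Given a radius $r>0$ and the step $\eta=r/L$, the *children* of a finitely supported $z$ are built as follows.

**Step 1 (cells).** Let $\mathcal B=\{i:|z_i|>r\sqrt{M/k}\}$. Group the other indices of $\operatorname{supp}(z)$ by the value of $\lfloor z_i\sqrt{\|z\|_0}/\eta\rfloor$. Cut each group into cells of size $\ell=\lceil k/M\rceil$ and at most one smaller cell. Call the cells $\mathcal C_1,\dots,\mathcal C_J$.

**Step 2 (calibration directions).** List all $v=\sum_j a_j\mathbf 1_{\mathcal C_j}/\sqrt{|\mathcal C_j|}$ with integers $|a_j|\le J$.

**Step 3 (pursuit directions).** List all $v=F_b(z_{|\mathcal R})$, where $\mathcal R$ is the union of $\mathcal B$ and some cells, $|\mathcal R|\le m$, and $b=j\mu(z_{|\mathcal R})/(KM)$ for an integer $0\le j\le K^2M$.

**Step 4 (moves).** The children are the vectors $z-\eta v/\|v\|$, for the nonzero $v$ listed.

> **Algorithm 1: Calibrated Pursuit**
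>
> **Require:** $\mathbf T,k,m,\alpha$. **Initialization:** $x^0=0$.
>
> For $n=0,1,\dots$:
> 1. Set $r=2K\|G(x^n)\|$. If $r=0$, set $x^{n+1}=x^n$ and skip lines 2 and 3.
> 2. Let $\mathcal L$ consist of $x^n$ and its descendants over $L^2$ generations, with this $r$.
> 3. Let $x^{n+1}=z_{|k}$, where $z\in\mathcal L$ minimizes $\|G(z_{|k})\|$.

The second algorithm does not branch. It needs $m\ge3k$ and the scale $\rho$ for which $\rho\mathbf T$ has the RDP. Its parameters are
$$\gamma=\frac12\Big(1-\sqrt{\tfrac{t-2}{t-1}}\Big),\qquad\alpha^\circ=\sqrt{1-\gamma},\qquad\varepsilon=\alpha^\circ-\alpha>0,\qquad M=\lceil2/\varepsilon\rceil.$$

> **Algorithm 2: Thresholding with Memory**
>
> **Require:** $\mathbf T,k,m,\alpha,\rho$. **Initialization:** $z^0=x^0=0$.
>
> For $n=0,1,\dots$:
> 1. Let $y=z^n_{|m-k}$, and let $\theta$ be the $(m-k)$-th largest magnitude in $z^n$.
> 2. Set $p=\frac12(z^n-y)+(\frac12-\gamma)\theta\operatorname{sign}(y)$.
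> 3. Set $z^{n+1}=z^n-\frac{\varepsilon}{324}\big(F_{1/\rho}(y)+p\big)$ and $x^{n+1}=z^{n+1}_{|k}$.

### 2.2 Well-definedness and cost

Neither algorithm solves a subproblem. They are well defined as soon as every $c_i$ is nonzero, which Lemma 3 ensures. Computing $G(x)$ or $F_b(x)$ takes at most $N+2$ evaluations, so an iteration of Algorithm 2 takes $O(m+k/\varepsilon^2)$.

**Proposition 1.** *An iteration of Algorithm 1 uses at most $k\exp\big((t/\varepsilon)^{O(1)}\big)$ evaluations of $\mathbf T$, all at $m$-sparse vectors.*

*Proof.* A generation adds at most $N$ indices, so $\|z\|_0\le k+L^2N$ on $\mathcal L$. Counting groups and full cells gives
$$J\le 2L\sqrt{M\|z\|_0/k}+2+M\|z\|_0/k.$$
Since $K\le6/\varepsilon$, the quantities $K,M,L,N/k,J$ are bounded by polynomials in $t/\varepsilon$. Each vector has at most $(2J+1)^J+2^J(K^2M+1)$ children, and there are $L^2$ generations. □

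Apart from extracting the largest entries of each evaluation, the arithmetic cost obeys the same bound up to a factor $\log(2k)$ for sorting.

## 3 The Restricted Diagonal Property

### 3.1 Definition

**Definition 2** (Dupé and Anthoine, 2017). *$\mathbf T$ has the RDP of order $m$ with constant $\alpha_m$ if, for each index set $\mathcal U$ with $|\mathcal U|\le m$, some diagonal operator $\mathbf D_{\mathcal U}$ with entries $|d_i^{\mathcal U}|\ge1$ satisfies*
$$\operatorname{supp}(x,y)\subseteq\mathcal U\ \Rightarrow\ \|\mathbf T(x)-\mathbf T(y)-\mathbf D_{\mathcal U}(x-y)\|\le\alpha_m\|x-y\|.\tag2$$
*The property is called uniform (URDP) if $\mathbf D_{\mathcal U}$ does not depend on $\mathcal U$.*

### 3.2 Normalization of the diagonal

A single rescaling makes all the diagonals positive and bounded, without increasing the error in (2).

**Lemma 3.** *Let $\mathbf T$ have the RDP of order $m$ with $\alpha_m\le\alpha<1$. Then $|c_i|\ge1-\alpha$. Moreover, the weights*
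$$w_i=\frac{\psi(1/|c_i|)}{c_i}=\frac{\operatorname{sign}(c_i)}{\max(1,|c_i|-\alpha)}$$
*satisfy $|w_i|\le1$, and $1\le w_id_i^{\mathcal U}\le1+2\alpha$ whenever $i\in\mathcal U$.*

*Proof.* Applying (2) to $e_i$ and $0$ gives $|c_i-d_i^{\mathcal U}|\le\alpha$. So $c_i$ has the sign of $d_i^{\mathcal U}$ and $|c_i|\ge1-\alpha$. Also $\max(1,|c_i|-\alpha)\le|d_i^{\mathcal U}|\le(|c_i|-\alpha)+2\alpha$. □

### 3.3 Relation to the RIP

For $\mathbf T(x)=A^*(Ax-y)$, the URDP with the identity implies $\delta_m\le\alpha_m$. Thus $\ell_1$ minimization handles these particular operators for $\alpha_m<\sqrt{1-1/t}$. However, (2) also controls entries outside $\mathcal U$, which $\delta_m$ does not bound with the same constant. Our thresholds concern the RDP, and we do not claim them as RIP thresholds.

**Remark 4.** The convergence proofs use (2) only after restricting the vector on its left side to a set of at most $N$ indices containing $\mathcal U$. Theorems 5 and 6 therefore hold under this weaker hypothesis. For least squares, it is implied by $\delta_N\le\alpha$.

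## 4 Theoretical Guarantees

### 4.1 Error bounds

**Theorem 5.** *Let $m\ge2k$ and $\alpha=\alpha^\star-\varepsilon\in(0,\alpha^\star)$. Assume that, for some $\rho>0$, the operator $\rho\mathbf T$ has the RDP of order $m$ with $\alpha_m\le\alpha$. Then, for every $k$-sparse $x^\star$, the $k$-sparse iterates of Algorithm 1 satisfy*
$$\|x^n-x^\star\|\le2^{-n}\|x^0-x^\star\|+\frac{C_t}{\varepsilon}\,\rho\,\|\mathbf T(x^\star)_{|k}\|,\tag3$$
*where $C_t$ depends only on $t$.*

Like GSP, Algorithm 1 is told neither $\rho$ nor the diagonals. Its constants are large, and its cost grows rapidly as $\varepsilon\to0$. Algorithm 2 has a cost polynomial in $1/\varepsilon$ and a slightly lower threshold.

**Theorem 6.** *Let $m\ge3k$ and $\alpha=\alpha^\circ-\varepsilon\in(0,\alpha^\circ)$. If $\rho\mathbf T$ has the RDP of order $m$ with $\alpha_m\le\alpha$, then, for every $k$-sparse $x^\star$, the iterates of Algorithm 2 satisfy*
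$$\|x^n-x^\star\|\le2\Big(1-\frac{\varepsilon^2}{2592}\Big)^n\|x^\star\|+\frac{16(5+\sqrt t)}{\varepsilon^2}\,\rho\,\|\mathbf T(x^\star)_{|k}\|.$$

### 4.2 Sharpness

**Theorem 7.** *Let $m\ge2k$ and $0<\varepsilon<1-\alpha^\star$. Consider an algorithm, possibly randomized, that evaluates $\mathbf T$ at no more than $Q$ adaptively chosen points of $\mathcal H$ and returns $\hat x\in\mathcal H$. There are a continuous $\mathbf T$, having the URDP of order $m$ with the identity, and a $k$-sparse $x^\star\neq0$ such that*
$$\mathbb P\big(\|\hat x-x^\star\|\le\tfrac12\|x^\star\|\big)\le(Q+1)e^{-3\varepsilon^2k/4}.\tag4$$
*One may further require either of the following:*

1. *$\alpha_m=\alpha^\star+\varepsilon$ and $\mathbf T(x^\star)=0$;*
2. *$\alpha_m=\alpha^\star-\varepsilon$ and $\|\mathbf T(x^\star)\|\le2\varepsilon\|x^\star\|$.*

In case 1, $x^\star$ is the only solution of (P), because $\alpha_m<1$. Hence no algorithm with subexponential cost in $k$ extends Theorem 5 beyond $\alpha^\star$. By case 2, applied after two iterations, no such algorithm can replace $C_t/\varepsilon$ in (3) by $1/(8\varepsilon)$. Since the hard operators have $\mathbf D=\mathbf I$, allowing unknown, indefinite and varying diagonals does not move the threshold.

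## 5 Proof

The iterates of Algorithm 1 do not change when $\mathbf T$ is multiplied by a positive number. In Sections 5.1 to 5.3 we therefore assume $\rho=1$. We fix a $k$-sparse $x^\star$ and write
$$\mathcal S=\operatorname{supp}(x^\star),\qquad\sigma=\|\mathbf T(x^\star)_{|k}\|,\qquad F=F_1,\qquad\Lambda=1+\sqrt{N/k}.$$
Note that $M\le\Lambda\le M+2+\sqrt t$ and $1/M\le(1-\alpha)/2$. Also, $\|\mathbf T(x^\star)_{|\mathcal A}\|\le\sigma\sqrt{|\mathcal A|/k}$ whenever $|\mathcal A|\ge k$.

### 5.1 Two Key Lemmas

The first lemma describes what one evaluation reveals.

**Lemma 8.** *Let $|\operatorname{supp}(x,x^\star)|\le m$ and $h=x-x^\star$. Then $F(x)=\mathbf Dh+f+\nu$, where $\mathbf D$ is diagonal with entries in $[1,1+2\alpha]$ and*
$$\|f\|\le(\alpha+\tfrac1M)\|h\|+\sigma,\qquad\|\nu_{|k}\|\le\sigma,\qquad\|\nu\|\le(\Lambda-1)\sigma.$$
*In particular, $\|F(x)\|\le4\|h\|+\Lambda\sigma$.*

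*Proof.* Let $\mathcal U=\operatorname{supp}(x,x^\star)$, $\Omega=\Omega(x)$ and $\Omega'=\Omega\cup\mathcal S$. Then $\mathcal U\subseteq\Omega'$ and $|\Omega'|\le N$. By (2),
$$\mathbf T(x)=\mathbf D_{\mathcal U}h+\chi+\mathbf T(x^\star),\qquad\|\chi\|\le\alpha\|h\|.$$
With $\mathbf W=\operatorname{diag}(w_i)$, we have $F(x)=(\mathbf W\mathbf T(x))_{|\Omega}$. Let $\mathbf D$ equal $\mathbf W\mathbf D_{\mathcal U}$ on $\mathcal U$ and the identity elsewhere, and put
$$f=(\mathbf W\chi)_{|\Omega'}-(\mathbf W\mathbf T(x))_{|\mathcal S\setminus\Omega},\qquad\nu=(\mathbf W\mathbf T(x^\star))_{|\Omega'}.$$
By Lemma 3, only the second term of $f$ remains to be bounded. If $\mathcal S\setminus\Omega\ne\emptyset$, then $\Omega\setminus\mathcal U$ contains a set $\mathcal A$ of $M^2k$ indices. Every magnitude of $\mathbf T(x)$ on $\mathcal A$ is at least every magnitude outside $\Omega$, so
$$\|\mathbf T(x)_{|\mathcal S\setminus\Omega}\|\le\tfrac1M\|\mathbf T(x)_{|\mathcal A}\|\le\tfrac1M(\alpha\|h\|+M\sigma).\qquad\square$$

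The second lemma produces the threshold. It shows that a vector with the correct cell averages has a restriction at which the RDP applies and yields a descent direction.

**Lemma 9** (Selection of cells). *Let $\mathcal B,\mathcal C_1,\dots,\mathcal C_J$ be disjoint finite sets with $1\le|\mathcal C_j|\le\ell$, and assume*
$$s:=m-k-|\mathcal B\setminus\mathcal S|-(\ell-1)\ge k/2.$$
*Let $y$ be supported in their union, and equal on each $\mathcal C_j$ to the mean of $x^\star$ over $\mathcal C_j$. Put $u=y-x^\star$ and $\beta=\sqrt{1+k/(4s)}$. Then there is a union $\mathcal R$ of $\mathcal B$ and some cells, with $|\mathcal R\cup\mathcal S|\le m$, such that $h=y_{|\mathcal R}-x^\star$ satisfies $\|h\|\le\beta\|u\|$ and*
$$\langle\mathbf Dh,u\rangle-\alpha\|h\|\|u\|\ge(1-\alpha\beta)\|u\|^2\tag5$$
*for every diagonal $\mathbf D$ with entries in $[1,1+2\alpha]$.*

*Proof.* Let $\tau=s/k\ge1/2$. For a cell $\mathcal C$ on which $y$ equals $\zeta$, define $n_1=|\mathcal C\cap\mathcal S|$, $n_0=|\mathcal C\setminus\mathcal S|$ and
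$$\Phi_{\mathcal C}=|\mathcal C|\zeta^2+5\sum_{i\in\mathcal C}(x_i^\star u_i)_+,\qquad q_{\mathcal C}=\begin{cases}1&\text{if }n_0\le\tau n_1,\\ \tau n_1/n_0&\text{otherwise.}\end{cases}$$

*One cell.* We claim that
$$(1-q_{\mathcal C})\Phi_{\mathcal C}\le\frac1{4\tau}\|u_{|\mathcal C}\|^2.\tag6$$
This is clear if $q_{\mathcal C}=1$. It is also clear if $\zeta=0$, since then $\Phi_{\mathcal C}=0$. Otherwise $n_1>0$ and $\kappa=n_0/n_1>\tau$, and by homogeneity we may take $\zeta=1$.

The vector $u$ equals $1$ on $\mathcal C\setminus\mathcal S$ and sums to zero on $\mathcal C$. Its mean on $\mathcal C\cap\mathcal S$ is therefore $-\kappa$. Since $n_0+n_1\kappa^2=\kappa|\mathcal C|$,
$$\|u_{|\mathcal C}\|^2=\kappa|\mathcal C|+\sum_{i\in\mathcal C\cap\mathcal S}(u_i+\kappa)^2.$$
For real $a$,
$$(a+\kappa)^2-5\kappa a(1-a)=(1+5\kappa)a^2-3\kappa a+\kappa^2\ge0,$$
because the discriminant $\kappa^2(5-20\kappa)$ is negative. As $x_i^\star=1-u_i$, it follows that $\|u_{|\mathcal C}\|^2\ge\kappa\Phi_{\mathcal C}$. Finally, $1-q_{\mathcal C}=1-\tau/\kappa\le\kappa/(4\tau)$ by the arithmetic–geometric mean inequality. This proves (6).

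*Rounding.* The vector $(q_{\mathcal C})$ lies in the polytope
$$\Big\{q\in[0,1]^J:\ \sum_{\mathcal C} q_{\mathcal C}|\mathcal C\setminus\mathcal S|\le s\Big\}.$$
Minimize $\sum(1-q_{\mathcal C})\Phi_{\mathcal C}$ over it. Some minimizer is a vertex, and so has at most one fractional coordinate. Round that coordinate up. The objective does not increase, and the constrained sum becomes an integer smaller than $s+\ell$.

Let $\mathcal R$ consist of $\mathcal B$ and the cells now marked $1$. Then $|\mathcal R\setminus\mathcal S|\le m-k$. Let $\mathcal Z$ be the union of the other cells, and $E=\sum_{i\in\mathcal Z}(x_i^\star u_i)_+$. By (6),
$$\|y_{|\mathcal Z}\|^2+5E\le(\beta^2-1)\|u\|^2.$$

*Conclusion.* We have $h=u-y_{|\mathcal Z}$ and $\langle y_{|\mathcal Z},u\rangle=0$. Hence $\langle h,u\rangle=\|u\|^2$ and $\|h\|^2+5E\le\beta^2\|u\|^2$. The product $h_iu_i$ equals $-x_i^\star u_i$ on $\mathcal Z$ and $u_i^2$ elsewhere, so $\langle\mathbf Dh,u\rangle\ge\|u\|^2-2\alpha E$. Since $\beta\le\sqrt{3/2}<5/4$,
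$$\|h\|\|u\|+2E\le\frac{\|h\|^2+4\beta E}{2\beta}+\frac\beta2\|u\|^2\le\beta\|u\|^2.$$
These two inequalities give (5). □

### 5.2 Error Bounds for the Main Steps

We first check that $\|G\|$ measures the error of a $k$-sparse vector. The denominator of $\psi$ is $1$-Lipschitz and at least $1/2$, so $\psi$ is $4$-Lipschitz and at most $2$. Moreover, $\psi(1/|c_i|)\ge1-\alpha$ by Lemma 3. Thus
$$(1-\alpha)\|G(x)\|\le\|F(x)\|\le2\|G(x)\|.\tag7$$

**Lemma 10** (Residual). *For every $k$-sparse $x$,*
$$\|x-x^\star\|\le K(\|G(x)\|+\sigma),\qquad\|G(x)\|\le K(\|x-x^\star\|+\Lambda\sigma).$$

*Proof.* Lemma 8 applies because $m\ge2k$. Together with (7), it gives the second inequality. Since $h=x-x^\star$ is $2k$-sparse, it also gives
$$\langle F(x),h\rangle\ge\tfrac{1-\alpha}2\|h\|^2-(1+\sqrt2)\sigma\|h\|.$$
Hence $\frac{1-\alpha}2\|h\|\le2\|G(x)\|+3\sigma$, which implies the first. □

Next, some child is always closer to $x^\star$, unless the error is already small.

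**Lemma 11** (Progress). *Let $z$ be finitely supported, with $2\max(M\eta,\Lambda\sigma)\le\|z-x^\star\|\le r$. Then some child $z'$ satisfies $\|z'-x^\star\|^2\le\|z-x^\star\|^2-\eta^2$.*

*Proof.* It suffices to find a listed $v\ne0$ with
$$\langle v,z-x^\star\rangle\ge\eta\|v\|.\tag8$$
Let $\mathbf P$ be the orthogonal projection onto the span of the vectors $\mathbf 1_{\mathcal C_j}$.

*Case 1: $\|\mathbf P(z-x^\star)\|\ge2\eta$.* Let $\bar v$ be the unit vector along $\mathbf P(z-x^\star)$. Round the coordinates of $J\bar v$, in the basis $\mathbf 1_{\mathcal C_j}/\sqrt{|\mathcal C_j|}$, to the nearest integers. This gives a vector $v$ of Step 2 with $\|v-J\bar v\|\le J/2$. It is nonzero and its angle with $\bar v$ is at most $\pi/6$, so (8) holds.

*Case 2: $\|\mathbf P(z-x^\star)\|<2\eta$.* Put $y=z_{|\mathcal B}+\mathbf Px^\star$, $u=y-x^\star$ and $U=\|u\|$. Entries of $z$ in one cell differ by at most $\eta/\sqrt{\|z\|_0}$, so $\|z-z_{|\mathcal B}-\mathbf Pz\|\le\eta$. Hence $\|z-y\|\le3\eta$. The hypothesis of the lemma then gives
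$$\|z-x^\star\|\le2U,\qquad\eta\le U/M,\qquad\sigma\le U/\Lambda\le U/M.\tag9$$

Since $\|z-x^\star\|\le r$, we have $|\mathcal B\setminus\mathcal S|\le k/M$. Also $\ell-1\le k/M$. So Lemma 9 applies, with $s/k\ge t-1-2/M\ge1/2$. Let $\mathcal R$ and $h$ be as in that lemma. The function $\tau\mapsto\sqrt{1+1/(4\tau)}$ is decreasing and $\frac12$-Lipschitz on $[\frac12,\infty)$. Therefore $\beta\le1/\alpha^\star+1/M$ and
$$1-\alpha\beta\ge\varepsilon-1/M\ge63/M.\tag{10}$$

Let $x=z_{|\mathcal R}$ and $h'=x-x^\star$, so that $\|h'-h\|\le3U/M$. Write $F(x)=\mathbf Dh'+f+\nu$ as in Lemma 8. Using $\|\mathbf D\|\le3$, $\|h\|\le\frac54U$ and (9),
$$\langle\mathbf Dh',u\rangle\ge\langle\mathbf Dh,u\rangle-9U^2/M,\qquad\|f\|\le\alpha\|h\|+6U/M,\qquad\|F(x)\|\le7U.$$

To treat $\nu$, note that $u$ sums to zero on each cell $\mathcal C$ and is constant on $\mathcal C\setminus\mathcal S$. Thus $\|u_{|\mathcal C\setminus\mathcal S}\|_1\le\|u_{|\mathcal C\cap\mathcal S}\|_1$, and
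$$\|u\|_1\le2\|u_{|\mathcal S}\|_1+\|u_{|\mathcal B\setminus\mathcal S}\|_1\le3\sqrt k\,U.$$
The entries of $\nu-\nu_{|k}$ have magnitude at most $\sigma/\sqrt k$. Hence $|\langle\nu,u\rangle|\le4\sigma U\le4U^2/M$. With (5) and (10), we obtain
$$\langle F(x),u\rangle\ge(63-9-6-4)U^2/M=44U^2/M.$$

It remains to replace $F(x)$ by a listed direction. Since $1/\mu(x)\le K$, Step 3 uses some $b$ with $|b-1|\le\mu(x)/(KM)$. For $v=F_b(x)$, the Lipschitz bound on $\psi$ and (7) give
$$\|v-F(x)\|\le\frac{4\|G(x)\|}{KM}\le\frac{\|F(x)\|}M\le\frac{7U}M.$$
Thus $\|v\|\le8U$, and
$$\begin{aligned}\langle v,z-x^\star\rangle&\ge\langle F(x),u\rangle-\|F(x)\|\|z-y\|-\|v-F(x)\|\|z-x^\star\|\\&\ge(44-21-14)U^2/M=9U^2/M.\end{aligned}$$
Since $0<\eta\le U/M$, this proves (8). □

### 5.3 Proof of Theorem 5 (error bound for Calibrated Pursuit)

#### 5.3.1 Recursion

Let $g_n=\|G(x^n)\|$. We show that
$$g_{n+1}\le\frac{g_n}{2K^2}+5K\Lambda\sigma.\tag{11}$$
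We always have $g_{n+1}\le g_n$, so (11) holds if $g_n\le\sigma$. Otherwise, Lemma 10 gives $\|x^n-x^\star\|\le2Kg_n=r$.

Some $z\in\mathcal L$ then satisfies $\|z-x^\star\|<2\max(M\eta,\Lambda\sigma)$. If not, $L^2$ applications of Lemma 11 would produce an element of $\mathcal L$ at squared distance at most $r^2-L^2\eta^2=0$ from $x^\star$, a contradiction.

Since $z_{|k}$ is a best $k$-sparse approximation of $z$, we have $\|z_{|k}-x^\star\|\le2\|z-x^\star\|$. By Lemma 10,
$$g_{n+1}\le\|G(z_{|k})\|\le K(4M\eta+5\Lambda\sigma)=\frac{8K^2M}{L}g_n+5K\Lambda\sigma.$$
The choice of $L$ gives (11).

#### 5.3.2 Error bound

As $K\ge6$, iterating (11) gives $g_n\le(2K^2)^{-n}g_0+6K\Lambda\sigma$. Apply Lemma 10 to $x^n$ and to $x^0$. For $n\ge1$,
$$\begin{aligned}\|x^n-x^\star\|&\le K^2(2K^2)^{-n}\big(\|x^0-x^\star\|+\Lambda\sigma\big)+6K^2\Lambda\sigma+K\sigma\\&\le2^{-n}\|x^0-x^\star\|+7K^2\Lambda\sigma.\end{aligned}$$
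Finally, $1-\alpha\ge(1-\alpha^{\star2})/2\ge1/(8t)$ gives $K\le48t$, and $\Lambda\le(67+\sqrt t)/\varepsilon$. So (3) holds with $C_t=7(48t)^2(67+\sqrt t)$. □

### 5.4 Proof of Theorem 7 (lower bound)

In this subsection, set
$$n=2m-k,\qquad p=k/n\le\tfrac13,\qquad\lambda=\frac{p^2}{1-p}\le\tfrac16,\qquad z=p\,\mathbf 1_{\{1,\dots,n\}}.$$
For every $k$-subset $\mathcal S$ of $\{1,\dots,n\}$, direct computation gives
$$\|\mathbf 1_{\mathcal S}-z\|^2=k(1-p),\qquad\lambda(m-k)=\frac{kp}2,\qquad\frac{1-p}{1-p/2}=\alpha^{\star2}.\tag{12}$$

#### 5.4.1 Distances along sparse paths

Let $\Sigma$ be the set of $m$-sparse vectors supported in $\{1,\dots,n\}$. Let $d(x,y)$ be the infimum of the lengths of polygonal paths from $x$ to $y$ inside $\Sigma$. This is a metric, and it equals $\|x-y\|$ when $|\operatorname{supp}(x,y)|\le m$.

**Lemma 12.** *Let $x\in\Sigma$ and $\xi_i=\min(|x_i|,1)$. Then*
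$$d(x,\mathbf 1_{\mathcal S})^2\ge\sum_{i\in\mathcal S}(1-\xi_i)^2+\sum_{i\notin\mathcal S}\big(\xi_i^2+\min(2\xi_i,\lambda)\big)-\lambda(m-k).\tag{13}$$

*Proof.* Let $\varphi:[0,1]\to\Sigma$ be a polygonal path from $x$ to $\mathbf 1_{\mathcal S}$, traversed at constant speed. Its squared length is $\sum_iE_i$, where $E_i=\int_0^1\varphi_i'(s)^2ds$.

Let $\omega$ be the atomless measure of total mass $\lambda$ given by $\omega([0,s])=\min(\frac s{1-s},\lambda)$. Put $O_i=\omega(\{s:\varphi_i(s)\ne0\})$. Since the path stays in $\Sigma$, we have $\sum_iO_i\le\lambda m$. We bound $E_i+O_i$ from below, using Cauchy–Schwarz for $E_i$.

*Let $i\notin\mathcal S$.* We claim $E_i+O_i\ge\xi_i^2+\min(2\xi_i,\lambda)$. This is trivial if $x_i=0$. Otherwise, let $s\in(0,1]$ be the first zero of $\varphi_i$. Then
$$E_i+O_i\ge\xi_i^2+\xi_i^2\frac{1-s}s+\min\Big(\frac s{1-s},\lambda\Big).$$
The claim is immediate if the minimum is $\lambda$. If not, it follows from the arithmetic–geometric mean inequality.

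*Let $i\in\mathcal S$.* We claim $E_i+O_i\ge(1-\xi_i)^2+\lambda$. If $\varphi_i$ never vanishes, then $O_i=\lambda$ and $E_i\ge(1-x_i)^2\ge(1-\xi_i)^2$. Otherwise, let $s<1$ be its last zero. Then $E_i+O_i\ge\frac1{1-s}+\lambda-\frac s{1-s}=1+\lambda$.

Summing over $i$ and subtracting $\lambda m$ gives (13). □

#### 5.4.2 A fixed point of $\Sigma$ is far from a random target

Let $\mathcal S$ be a uniformly random $k$-subset. We use the following inequality of Hoeffding (1963, Theorems 2 and 4). If $a_1,\dots,a_n$ lie in an interval of length $w$, then $\sum_{i\in\mathcal S}a_i$ falls below its mean by at least $\delta k$ with probability at most $e^{-2\delta^2k/w^2}$.

Fix $x\in\Sigma$. The expected contribution of index $i$ to the two sums in (13) is
$$p+(\xi_i^2-2p\xi_i)+\min\big(2(1-p)\xi_i,\ p^2\big)\ge p,$$
where we used $p\le1/2$. By (12), the right side of (13) therefore has mean at least $k(1-p/2)=k(1-p)/\alpha^{\star2}$.

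Define
$$r=\frac{\sqrt{k(1-p)}}{\alpha^\star+\varepsilon}\le\sqrt k.$$
Since $\alpha^\star+\varepsilon<1$, that mean exceeds $r^2$ by at least $2\varepsilon k(1-p)\ge4\varepsilon k/3$. Up to a constant, the right side of (13) is $\sum_{i\in\mathcal S}a_i$ with $a_i=1-2\xi_i-\min(2\xi_i,\lambda)\in[-\frac76,1]$. Hence
$$\mathbb P\big(d(x,\mathbf 1_{\mathcal S})<r\big)\le e^{-128\varepsilon^2k/169}\le e^{-3\varepsilon^2k/4}.\tag{14}$$

Similarly, fix $\hat x\in\mathcal H$ and let $\xi_i=\min(|\hat x_i|,1)$. Then
$$\|\hat x-\mathbf 1_{\mathcal S}\|^2\ge\sum_{i\le n}\xi_i^2+\sum_{i\in\mathcal S}(1-2\xi_i),$$
and the right side has mean at least $np(1-p)\ge2k/3$. Since $\varepsilon<1-2/\sqrt5$,
$$\mathbb P\big(\|\hat x-\mathbf 1_{\mathcal S}\|^2\le k/4\big)\le e^{-25k/288}\le e^{-3\varepsilon^2k/4}.\tag{15}$$

#### 5.4.3 The operators

Define $\pi:\mathcal H\to\Sigma$ by keeping the first $n$ entries and soft-thresholding them at their $(m+1)$-th largest magnitude. This map is continuous. On $m$-sparse vectors, it is the orthogonal projection onto the first $n$ coordinates. For $a=\alpha^\star\pm\varepsilon$, set $\mathbf T_0(x)=x-z$ and
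$$\mathbf T_{\mathcal S}(x)=x-z-a\,\big(r-d(\pi(x),\mathbf 1_{\mathcal S})\big)_+\,\frac{\mathbf 1_{\mathcal S}-z}{\|\mathbf 1_{\mathcal S}-z\|}.$$

The function $d(\cdot,\mathbf 1_{\mathcal S})$ is $1$-Lipschitz on each of the finitely many subspaces that form $\Sigma$. So $\mathbf T_{\mathcal S}$ is continuous and has the URDP of order $m$ with the identity and constant $a$. At $x^\star=\mathbf 1_{\mathcal S}$, we have $\|\mathbf T_{\mathcal S}(x^\star)\|=(\alpha^\star+\varepsilon-a)r$. This is $0$ in case 1, and at most $2\varepsilon\|x^\star\|$ in case 2.

Fix the random seed of the algorithm and run it on $\mathbf T_0$. Its queries and its output do not depend on $\mathcal S$. By (14), except with probability $Qe^{-3\varepsilon^2k/4}$ over $\mathcal S$, the operators $\mathbf T_{\mathcal S}$ and $\mathbf T_0$ agree at all these queries. In that event the two runs have the same output, and (15) bounds the chance that this output is close to $\mathbf 1_{\mathcal S}$. Averaging over the seed shows that (4) holds on average over $\mathcal S$, hence for at least one $\mathcal S$. □

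## 6 Example

Let $\mathbf D$ be a diagonal matrix whose entries have arbitrary signs and magnitudes at least $1$. Let $A$ be a matrix, let $\kappa>0$, and let $\phi_j:\mathbb R\to\mathbb R$ have $1$-Lipschitz derivatives. Consider the sparse stationary points of
$$f(x)=\tfrac12\langle\mathbf Dx,x\rangle-\langle y,x\rangle+\kappa\sum_j\phi_j((Ax)_j).$$
In general, $f$ is neither convex nor concave. Let $\|A\|_{(m)}$ be the largest value of $\|Ah\|$ over $m$-sparse unit vectors. Then $\nabla f$ has the URDP with $\alpha_m=\kappa\|A\|\,\|A\|_{(m)}$.

The bound (1) covers $\kappa\|A\|\|A\|_{(3k)}$ up to about $0.1397$. Theorems 6 and 5 cover it up to about $0.9239$ and $0.9428$, so the nonlinear coupling may be more than six times stronger. Theorem 5 also applies whenever $\kappa\|A\|\|A\|_{(2k)}<2/\sqrt5$.

## 7 Conclusion

At every order $m=tk\ge2k$, the number of evaluations needed to locate a sparse zero under the RDP changes from $O(k)$ to $e^{\Omega(k)}$ at $\alpha^\star=\sqrt{4(t-1)/(4t-3)}$. Below this value, an error bound of the form (1) holds, with a stability constant of optimal order in the distance to the threshold.

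Several questions remain open. We have not treated the value $\alpha_m=\alpha^\star$ or orders below $2k$, nor found the threshold of GSP itself. We do not know whether a cost polynomial in $1/\varepsilon$ is possible all the way to $\alpha^\star$. Finally, the operators of Theorem 7 are not constructed as gradients, so gradient operators might have a higher threshold.

## A Proof of Theorem 6 (error bound for Thresholding with Memory)

Replacing $\mathbf T$ by $\rho\mathbf T$ turns $F_{1/\rho}$ into $F_1$, so we may assume $\rho=1$. We keep the notation of Section 5, with the present value of $M$. Lemma 8 still applies, since $1/M\le(1-\alpha)/2$. Note that $4\gamma(1-\gamma)=1/(t-1)$ and, as $t\ge3$, that $\gamma<1/6$.

Fix an iteration. Write $z=z^n$, $u=z-x^\star$ and $h=y-x^\star$, and let $\mathcal R$ be the set of $m-k$ retained indices. By Lemma 8,
$$F(y)=\mathbf Dh+f_1+f_2,\qquad\|f_1\|\le(\alpha^\circ-\varepsilon/2)\|h\|,\qquad\|f_2\|\le\Lambda\sigma,$$
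where the entries $d_i$ of $\mathbf D$ lie in $[1,3]$.

**A coordinatewise inequality.** We show that
$$2\langle\mathbf Dh+p,u\rangle\ge(1-\gamma)\|h\|^2+\|u\|^2.\tag{16}$$
Let $\Delta_i=2(d_ih_i+p_i)u_i-(1-\gamma)h_i^2-u_i^2$.

For $i\in\mathcal R$, we have $h_i=u_i$, so $\Delta_i\ge\gamma u_i^2+2p_iu_i$. If $i\notin\mathcal S$, then $u_i=z_i$ and $\Delta_i\ge(1-\gamma)\theta^2$. If $i\in\mathcal S$, minimizing over $u_i$ gives
$$\Delta_i\ge-\frac{(\frac12-\gamma)^2}{\gamma}\theta^2=(1-\gamma)\theta^2-\frac{\theta^2}{4\gamma}.$$

For $i\notin\mathcal R$, put $a=x_i^\star$. Then
$$\Delta_i=\gamma a^2-az_i-2(d_i-1)a(z_i-a).$$
This vanishes if $i\notin\mathcal S$. In general it is at least the smaller of $\gamma a^2-az_i$ and $(4+\gamma)a^2-5az_i$. Both are at least $-\theta^2/(4\gamma)$, because $|z_i|\le\theta$ and $25\gamma\le4+\gamma$.

Summing gives $\sum_i\Delta_i\ge\big((m-k)(1-\gamma)-\frac k{4\gamma}\big)\theta^2=0$, which is (16).

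**Recursion.** Let $v=\mathbf Dh+f_1+p$. We have
$$2\|f_1\|\|u\|\le(1-\gamma)\|h\|^2+\Big(1-\frac{\varepsilon}{2\alpha^\circ}\Big)^2\|u\|^2,$$
so (16) gives $2\langle v,u\rangle\ge\frac\varepsilon2\|u\|^2$.

Next, $\|z-y\|\le\|u\|$ by best approximation, so $\|h\|\le2\|u\|$. At least half of $\mathcal R$ lies outside $\mathcal S$, so $(m-k)\theta^2\le2\|u\|^2$. The two terms of $p$ have disjoint supports, and hence $\|p\|\le\|u\|$. Therefore $\|v\|\le4\|h\|+\|p\|\le9\|u\|$.

With $\eta=\varepsilon/324$,
$$\|u-\eta v\|^2\le(1-\eta\varepsilon/2+81\eta^2)\|u\|^2=(1-\eta\varepsilon/4)\|u\|^2.$$
It follows that
$$\|z^{n+1}-x^\star\|\le(1-\eta\varepsilon/8)\|z^n-x^\star\|+\eta\Lambda\sigma.$$

**Error bound.** Iterating gives $\|z^n-x^\star\|\le(1-\varepsilon^2/2592)^n\|x^\star\|+8\Lambda\sigma/\varepsilon$. The theorem follows from $\|x^n-x^\star\|\le2\|z^n-x^\star\|$ and $\Lambda\le(5+\sqrt t)/\varepsilon$. □

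## References

Axiotis, K., Sviridenko, M., 2022. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. arXiv:2204.08274.

Bahmani, S., Raj, B., Boufounos, P., 2013. Greedy sparsity-constrained optimization. J. Machine Learning Research 14, 807–841.

Billera, L. J., Holmes, S. P., Vogtmann, K., 2001. Geometry of the space of phylogenetic trees. Advances in Applied Mathematics 27, 733–767.

Cai, T. T., Zhang, A., 2014. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Trans. Information Theory 60, 122–132.

Chen, J., Maleki, A., 2026. Instance optimal sparse recovery from nonlinear observations: a unified framework. arXiv:2609.02120.

Dantzig, G. B., 1957. Discrete-variable extremum problems. Operations Research 5 (2).

Dupé, F.-X., Anthoine, S., 2017. Generalized greedy alternatives. Preprint, January 10, 2017.

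Feige, U., Mirrokni, V. S., Vondrák, J., 2011. Maximizing non-monotone submodular functions. SIAM J. Computing 40, 1133–1153.

Frieze, A., Kannan, R., 1999. Quick approximation to matrices and applications. Combinatorica 19, 175–220.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. American Statistical Association 58, 13–30.

Lin, H., Mirrokni, V., Woodruff, D. P., 2026. The condition-number barrier in sparse least squares. arXiv:2608.02588.

Liu, H., Barber, R. F., 2018. Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841.

Mohamed, M., Malgouyres, F., Emiya, V., Chaux, C., 2024. Straight-through meets sparse recovery: the support exploration algorithm. International Conference on Machine Learning.

Zhang, R. Y., 2026. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018.

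Zhao, Y.-B., Luo, Z.-Q., 2020. Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. arXiv:2007.01451.
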